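\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rmq}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\s}{\mathfrak{s}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Haar}{\mathrm{Haar}}

\title{\textbf{Triangular Flows in Random Frames:\\ Minimax Rates, Dimension Ordering,\\ and a Gain of Half a Derivative}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Knothe--Rosenblatt map depends on the coordinates in which it is built. We determine how this choice affects the difficulty of estimating the map. For anisotropic H\"older densities we find the minimax rates for the map and its inverse under every ordering of the coordinates, and we identify an optimal ordering. We then show that a random rotation strictly improves on every ordering for the map, and under mild conditions for its inverse. For $s$-smooth densities on $[0,1]^d$ the rate in probability becomes $n^{-(s+1/2)/(2s+d)}$, and no data-driven rotation does better. A polynomial rate survives for densities that are merely bounded, where no ordering admits a uniformly consistent estimator. The reason is that, in a random frame, the Knothe--Rosenblatt map of a bounded density is $1/2$-H\"older with respect to the Wasserstein distance. For perturbations of the Gaussian the rates hold in mean square, and under log-concavity a second triangular layer reaches the rate of optimal transport up to a factor $\sqrt{\log n}$.
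\end{abstract}

\section{Introduction}
The Knothe--Rosenblatt (KR) map \cite{knothe,rosenblatt} sends a density $f$ on $\R^d$ to a source density one coordinate at a time. It is the population object behind autoregressive flows: the map $S$ encodes an observation, and its inverse $T$ generates one.

Irons, Scetbon, Pal and Harchaoui \cite{irons} began the nonparametric study of KR estimation. They showed that convergence can be arbitrarily slow without smoothness, and proved rates for a Kullback--Leibler estimator under smoothness. They asked which ordering of the coordinates gives the fastest convergence, and proposed the ordering that minimizes their upper bound. They also studied \emph{Jacobian flows}
\begin{equation}\label{eq:jac}
V^m\circ\Sigma^m\circ\cdots\circ V^1\circ\Sigma^1 ,
\end{equation}
which alternate increasing triangular maps $V^j$ with orthogonal matrices $\Sigma^j$. Their rate for such flows depends neither on the matrices nor on the order $m$.

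Upper bounds alone cannot tell whether these design choices matter. The minimax rate for the \emph{density} is known to be attainable by triangular flows \cite{wang}, but it is the same in all coordinate systems. For the \emph{map}, a recent survey notes that matching upper and lower bounds are not available \cite{survey}.

\paragraph{Contributions.}
We obtain such bounds, and find that the ordering, the orthogonal matrix and the depth all change the exponent. For $s$-smooth targets with $s\ge2$ and $d\ge3$, the rates are
\[
\underbrace{n^{-\frac{s}{2s+d-1}}}_{\text{one layer, any ordering}}
\quad\gg\quad
\underbrace{n^{-\frac{s+1/2}{2s+d}}}_{\text{one layer, random rotation}}
\quad\gg\quad
\underbrace{n^{-\frac{s+1}{2s+d}}\sqrt{\log n}}_{\text{two layers, random rotation}}.
\]
The first two are exact (Theorems \ref{thm:order}, \ref{thm:random} and \ref{thm:gauss}). The third holds under log-concavity, and no transport map improves on it by more than the logarithmic factor (Theorem \ref{thm:two}).

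The effect is larger for rough targets. At $s=1/2$, the generator $T$ is estimated at rate $n^{-2^{-d}}$ under every ordering and at rate $n^{-1/(d+1)}$ after a random rotation. On the class used in \cite{irons} to exhibit slow rates, a random rotation turns an impossible problem into one with rate $n^{-1/(2d)}$, up to logarithms. These results rest on a stability theorem for KR maps that needs neither smoothness nor a lower bound on the density (Theorem \ref{thm:stab}). All proofs are in the Supplement.

\section{Triangular Flows}

\paragraph{Knothe--Rosenblatt rearrangement.}
Throughout, $d\ge2$ and $x_{>k}=(x_{k+1},\dots,x_d)$, which is empty for $k=d$. For $h\in L^1(\R^d)$, $t\in\R$ and $y\in\R^{d-k}$, put
\[
A_k^-h(t,y)=\int_{z\in\R^k,\ z_k\le t}h(z,y)\,dz,\qquad
m_kh(y)=\int_{\R^k}h(z,y)\,dz,\qquad A_k^+h=m_kh-A_k^-h .
\]
A density $f$ has conditional distribution functions $F_k(t|y)=A_k^-f(t,y)/m_kf(y)$, chosen arbitrarily where $m_kf=0$. The KR map from $f$ to the uniform density on $\Omega=[0,1]^d$ is
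\[
S_f(x)=\big(F_k(x_k|x_{>k})\big)_{k=1}^d .
\]
The generator $x=T_f(u)$ is defined by $x_k=F_k^{-1}(u_k|x_{>k})$ for $k=d,\dots,1$. If $U$ is uniform on $\Omega$, then $T_f(U)\sim f$ and $S_f(T_f(U))=U$ almost surely.

\paragraph{Frames.}
A \emph{frame} is a matrix $\Sigma\in O(d)$. We write
\[
h^\Sigma=h\circ\Sigma^{-1},\qquad S_f^\Sigma=S_{f^\Sigma}\circ\Sigma,\qquad T_f^\Sigma=\Sigma^{-1}\circ T_{f^\Sigma}.
\]
Thus $S_f^\Sigma$ is the flow \eqref{eq:jac} of order one with matrix $\Sigma$ that transports $f$ exactly. Orderings correspond to permutation matrices.

\paragraph{Minimax risk.}
We observe an i.i.d.\ sample $X^1,\dots,X^n$ from $f$. A \emph{frame rule} selects $\Sigma$ from the sample and independent randomness. The rule $\id$ takes the identity. The rule $\Haar$ draws $\Sigma$ uniformly from $O(d)$, independently of the sample. Estimators may depend on $\Sigma$. Let $U$ be uniform and independent of all this, and let $X=T_f^\Sigma(U)$. For $p>0$ and a given class of densities, define
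\[
\M^S_p(\text{rule})=\inf_{\hat S}\sup_f\big(\E|\hat S(X)-S_f^\Sigma(X)|^p\big)^{1/p},\qquad
\M^T_p(\text{rule})=\inf_{\hat T}\sup_f\big(\E|\hat T(U)-T_f^\Sigma(U)|^p\big)^{1/p}.
\]
Note that $f$ is fixed before $\Sigma$ is drawn. We write $\M_p(*)$ for the infimum over all frame rules. The KR map from another source $g$ to $f$ is $T_f\circ S_g$, so $\M_p^T$ is the same for every source density.

\paragraph{Smoothness classes.}
For $\s=(s_1,\dots,s_d)\in(0,\infty)^d$, let $\|h\|_\s$ be the supremum, over $j$ and over lines parallel to the $j$th axis, of the H\"older norm of order $s_j$ of $h$ along the line. (For integer $s_j$, the derivative of order $s_j-1$ is required to be Lipschitz.) We also allow $\s=0$, with $\|h\|_0=\sup|h|$.

\begin{definition}
For $M>1$ and $0\le\kappa<1$, let $\mathcal F(\s,M,\kappa)$ be the set of densities on $\Omega$ satisfying $\|f\|_\s\le M$ and $f\ge\kappa$ on $\Omega$. They are extended by zero to $\R^d$.
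\end{definition}

This is the classical anisotropic H\"older class, whose entropy exponent underlies the rates in \cite{irons}. (The assumption stated there also bounds mixed derivatives.) Minimax risks refer to $\mathcal F(\s,M,\kappa)$ unless another class is named. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$, $p$ and the parameters of the class. Rates are asserted for all large $n$.

\paragraph{Slow rates.}
The slow rates of \cite{irons} concern the Kullback--Leibler risk over bounded densities. They hold for the maps as well.

\begin{prop}\label{prop:slow}
If $\s=0$, then $\M_p^S(\id)\gtrsim1$ and $\M_p^T(\id)\gtrsim1$ for every $p>0$.
\end{prop}

The hard instances oscillate rapidly in $x_2,\dots,x_d$ and slowly in $x_1$. They are therefore aligned with the frame, which a fixed density cannot be if the frame is random.

\section{Statistical Consistency in a Random Frame}

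\subsection{Stability of the rearrangement}
Let $\rho=\sqrt d$ and $\HH=L^2(-\rho,\rho+1)$. For $h$ supported in the ball $B(0,\rho)$, let $A_kh:\R^{d-k}\to\HH$ be the function $y\mapsto A_k^-h(\cdot,y)$. We write $\|A_kh\|$ for its $L^2$ norm and $H^\sigma$ for the usual $L^2$ Sobolev spaces. In a random frame, each integrated coordinate is worth half a derivative.

\begin{lemma}\label{lem:avg}
Let $h\in L^2(\R^d)$ be supported in $B(0,\rho)$ and let $\Sigma$ be Haar distributed. For $0\le\sigma\le1$,
\[
\E\|A_kh^\Sigma\|_{H^\sigma}^2\le C\|h\|_{H^{\sigma-k/2}}^2 .
\]
\end{lemma}

We apply this lemma twice. Applied to a difference of densities, it bounds the error made in each coordinate. Applied to the density itself, it provides the regularity needed to pass these errors through the recursion defining $T$.

\begin{theorem}\label{thm:stab}
Let $f,f'$ be densities on $\Omega$ bounded by $M$. Let $\Sigma$ be Haar distributed, $X=T_f^\Sigma(U)$ and $0<p\le1/d$. If $\|f\|_{H^{\sigma-1/2}}\le M$ for some $\sigma\in[1/2,1]$, then, with $C=C(d,M,\sigma)$,
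\begin{align*}
\big(\E|S_f^\Sigma(X)-S_{f'}^\Sigma(X)|^p\big)^{1/p}&\le C\|f-f'\|_{H^{-1/2}},\\
\big(\E|T_f^\Sigma(U)-T_{f'}^\Sigma(U)|^p\big)^{1/p}&\le C\big(\|f-f'\|_{H^{-1/2}}+\|f-f'\|_{H^{-1}}^\sigma\big).
\end{align*}
In particular, for all $f,f'$ bounded by $M$, both left-hand sides are at most $C\,W_2(f,f')^{1/2}$. The exponent $1/2$ cannot be increased for either map.
\end{theorem}

\subsection{Minimax rates}
Define
\[
\beta=\min_{1\le i\le d}\ \frac{s_i+1/2}{2s_i+\sum_{j=1}^d\min(1,s_i/s_j)},
\]
and $\beta=1/(2d)$ for $\s=0$. In the isotropic case $\s=(s,\dots,s)$ this is $(s+1/2)/(2s+d)$. Taking the largest $s_i$ shows that $\beta<1/2$.

Let $s_{(1)}\le\dots\le s_{(d)}$ be the sorted exponents. Put $L_n=\log n$ in the exceptional case that $\sum_{j>i}1/s_{(j)}=2(i-1)$ for some $i<d$ with $s_{(i)}<s_{(i+1)}$. Otherwise, and in particular in the isotropic case, put $L_n=1$.

\begin{theorem}\label{thm:random}
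Let $0<p\le1/d$. For every $\s$, including $\s=0$, and every $\kappa\in[0,1)$,
\[
n^{-\beta}\lesssim\M_p^S(*)\le\M_p^S(\Haar)\lesssim n^{-\beta}L_n .
\]
The same bounds hold for $\M^T_p$ if $\min_js_j\ge1$, or if $s_1=\dots=s_d>0$. For $\s=0$ they hold for $\M_p^T$ up to logarithmic factors. The upper bounds are attained by $S_{\hat f}^\Sigma$ and $T_{\hat f}^\Sigma$, for a density estimator $\hat f$ that does not depend on $\Sigma$.
\end{theorem}

\begin{rmq}
The upper bound says that the error exceeds $\lambda n^{-\beta}L_n$ with probability at most $C\lambda^{-1/d}$. All our lower bounds for $S$ and $T$ are proved in probability, so they hold for every $p>0$. Since the errors are bounded, Theorem \ref{thm:random} also gives a polynomial rate in mean square. Sharp mean-square rates appear in Theorem \ref{thm:gauss}.
\end{rmq}

\section{Dimension Ordering, Mean-Square Rates, Jacobian Flows}

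\paragraph{Dimension ordering.}
Reordering the coordinates permutes $\s$, so it suffices to treat the identity frame. For $\s\in(0,\infty)^d$, put $\bar s_j=\min(s_j,1)$ and
\[
\alpha_k=\Big(2+\sum_{j>k}\frac1{s_j}\Big)^{-1},\qquad
\alpha_*=\min_{1\le k\le d}\ \alpha_k\prod_{j=2}^k\bar s_j .
\]

\begin{theorem}\label{thm:order}
Let $0<p\le1/d$, or let $\kappa>0$ and $0<p\le2$. Then
\[
\M_p^S(\id)\asymp n^{-\alpha_1},\qquad \M_p^T(\id)\asymp n^{-\alpha_*}.
\]
\end{theorem}

The product in $\alpha_*$ reflects the compounding of errors during generation. An error $\epsilon$ in $x_j$ can cause an error $\epsilon^{\bar s_j}$ in the coordinates generated after it, and the theorem shows that no estimator avoids this.

\begin{corollary}\label{cor:order}
\begin{enumerate}
\item For $S$, an ordering is optimal if and only if $s_1=\min_js_j$. The same is true for $T$ when $\min_js_j\ge1$.
\item For $T$ and general $\s$, the ordering with $s_1=\min_js_j$ and $s_2\ge s_3\ge\dots\ge s_d$ is optimal. Among orderings with the same $s_1$, the ordering $s_2\le\dots\le s_d$ gives the slowest rate.
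\item For every ordering, $\beta>\alpha_1\ge\alpha_*$.
\end{enumerate}
\end{corollary}

The rule $s_1\le\dots\le s_d$ of \cite{irons} is thus optimal among orderings in the range $s_j\ge1$ for which it was proposed, although only the choice of $x_1$ matters there. Below that range the other coordinates should be reversed.

\paragraph{Mean-square rates.}
On a rotated cube the marginal densities vanish at the boundary. A Gaussian envelope gives a form of positivity that holds in all frames. Let $\gamma_e$ be the standard normal density on $\R^e$, let $\gamma=\gamma_d$, and let $\Phi$ be the normal distribution function. For $M>1$ and $0<\kappa<1$, let $\mathcal G(\s,M,\kappa)$ be the set of densities $f=\phi\gamma$ with $\|\phi\|_\s\le M$ and $\phi\ge\kappa$ on $\R^d$.

\begin{theorem}\label{thm:gauss}
Let $\min_js_j\ge1$. Over $\mathcal G(\s,M,\kappa)$, for both $S$ and $T$,
\[
n^{-\beta}\lesssim\M_2(*)\le\M_2(\Haar)\lesssim n^{-\beta}L_n,\qquad\text{whereas}\qquad\M_2(\id)\gtrsim n^{-\alpha_1}.
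\]
This remains true for the source $\gamma$, that is, when $\Phi^{-1}$ is applied to each component of $S$.
\end{theorem}

\paragraph{Jacobian flows.}
No choice of frame takes a flow of order one beyond $n^{-\beta}$, but a second layer does. For $0<\lambda<1$, let $\mathcal G_\lambda$ consist of those $f\in\mathcal G(\s,M,\kappa)$ with $\lambda I\preceq-\nabla^2\log f\preceq\lambda^{-1}I$.

Define a map $x=B_f(z)$ from $\gamma$ to $f$ as follows. Generate $x_{>2}$ from $z_{>2}$ by the KR recursion. Then set $(x_1,x_2)=\nabla\varphi(z_1,z_2)$, where $\nabla\varphi$ is the Brenier map from $\gamma_2$ to $f(\cdot|x_{>2})$. This is a conditional Brenier map in the sense of \cite{ccg}. Put $B_f^\Sigma=\Sigma^{-1}\circ B_{f^\Sigma}$.

\begin{theorem}\label{thm:two}
Let $d\ge3$ and $\s=(s,\dots,s)$ with $s\ge2$. For $f\in\mathcal G_\lambda$, the inverse of $B_f^\Sigma$ has the form \eqref{eq:jac} with $m=2$ and matrices that depend only on $\Sigma$. For Haar distributed $\Sigma$ there is an estimator $\hat B$ with
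\[
\sup_{f\in\mathcal G_\lambda}\big(\E\|\hat B-B_f^\Sigma\|_{L^2(\gamma)}^2\big)^{1/2}\lesssim n^{-\frac{s+1}{2s+d}}\sqrt{\log n}.
\]
Conversely, every estimator $\hat B$ satisfies
\[
\sup_{f\in\mathcal G_\lambda}\E\inf_{B\#\gamma=f}\|\hat B-B\|_{L^2(\gamma)}\gtrsim n^{-\frac{s+1}{2s+d}},
\]
and the lower bounds of Theorem \ref{thm:gauss} for flows of order one remain valid over $\mathcal G_\lambda$.
\end{theorem}

\section{Illustrations}
The table lists the exponent $e$ of the minimax rate $n^{-e}$ in some special cases.

\begin{center}
\begin{tabular}{lccc}
\toprule
Smoothness & Best ordering, $S$ & Best ordering, $T$ & Random frame, $S$ and $T$\\
\midrule
isotropic, $s=0$ & $0$ & $0$ & $1/(2d)$\\
isotropic, $s=1/2$ & $1/(2d)$ & $2^{-d}$ & $1/(d+1)$\\
isotropic, $s=1$ & $1/(d+1)$ & $1/(d+1)$ & $3/(2d+4)$\\
$d=2$, $\s=(1,3)$ & $3/7$ & $3/7$ & $7/16$\\
\bottomrule
\end{tabular}
\end{center}

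For an instance of the reversal in Corollary \ref{cor:order}, take $d=3$. The increasing ordering $\s=(\frac14,\frac14,1)$ gives the rate $n^{-1/12}$ for $T$, while $\s=(\frac14,1,\frac14)$ gives $n^{-1/8}$.

\section{Discussion}

\paragraph{Related work.}
The closest results are those of \cite{irons}, where the root mean square error of the map is bounded at best by $n^{-1/4}$, and of Wang and Marzouk \cite{wang}, who obtain the Hellinger rate $n^{-s/(2s+d)}$. Minimax rates for one conditional distribution are known \cite{brunel,park}. The statement about $S$ in Theorem \ref{thm:order} is an anisotropic version of those rates. The rate for $T$, the optimal ordering for $T$, and the results on frames appear to be new.

The rate $n^{-(s+1)/(2s+d)}$ is that of Brenier maps \cite{hutter,manole} and of density estimation in Wasserstein distance \cite{nwb}. Balakrishnan \cite{bala} observed that it limits the estimation of any transport map, and the lower bound for arbitrary maps in Theorem \ref{thm:two} uses that reduction.

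In a fixed frame, KR maps are continuous in total variation \cite{bkm}. The distance they define induces the adapted weak topology \cite{bpp}, and bounds on adapted distances in terms of Wasserstein distances use regularity of the conditional laws \cite{blpw}. Theorem \ref{thm:stab} is closer in form to the H\"older stability of Brenier maps \cite{dm}. Random rotations have long been used in Gaussianization algorithms \cite{laparra}.

Lemma \ref{lem:avg} is a half-space variant of the smoothing property of the X-ray and Radon transforms \cite{natterer}, and its proof is that of velocity averaging \cite{glps}. The use of a pointwise Sobolev inequality \cite{hajlasz} in place of a Lipschitz bound follows Crippa and De Lellis \cite{cdl}. The lower bounds use a posterior form of Assouad's method.

\paragraph{Conclusion.}
Reordering a triangular flow can improve its rate only when the target is anisotropic. A random rotation improves the rate even for isotropic targets, and it requires no knowledge of which directions are smooth. The rotation changes the map being estimated, so the gain applies when the frame is a design choice, and not when the conditionals of prescribed coordinates are wanted. We have not determined the mean-square rates on the cube when the frame is random or $\kappa=0$, nor whether the Kullback--Leibler estimator of \cite{irons} attains the rates found here.

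\clearpage
\appendix

Sections \ref{a:avg} and \ref{a:stab} of this Supplement prove the averaging and stability estimates. Section \ref{a:dens} constructs the density estimator. The upper bounds follow in Sections \ref{a:cube} and \ref{a:gauss}, the lower bounds in Section \ref{a:lower}, and the comparison of orderings in Section \ref{a:order}.

\section{Detailed proofs}

\subsection{Averaging over frames}\label{a:avg}

\begin{proof}[Proof of Lemma \ref{lem:avg}]
Let $h_k(t,y)=\int_{\R^{k-1}}h(z,t,y)\,dz$. For $\psi\in\HH$,
\[
\langle A_kh(y),\psi\rangle=\int h_k(t,y)\Psi(t)\,dt,\qquad\Psi(t)=\int_t^{\rho+1}\psi .
\]
Only the restriction of $\Psi$ to $[-\rho,\rho]$ matters, and it has an extension of $H^1(\R)$ norm at most $C\|\psi\|_\HH$. Hence $\|A_kh(y)\|_\HH\le C\|h_k(\cdot,y)\|_{H^{-1}(\R)}$. The Fourier transform of $h_k$ is the restriction of $\widehat h$ to $\{0\}\times\R^{d-k+1}$, so
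\[
\|A_kh^\Sigma\|_{H^\sigma}^2\le C\int_{\R^{d-k+1}}\frac{(1+|\xi|^2)^\sigma}{1+\xi_1^2}\,\big|\widehat h(\Sigma^{-1}(0,\xi))\big|^2d\xi .
\]
The expectation of the last factor is $a(|\xi|)$, where $a(r)$ is the mean of $|\widehat h|^2$ over the sphere of radius $r$ in $\R^d$.

If $\theta$ is uniform on the unit sphere of $\R^{d-k+1}$, then $\E(1+r^2\theta_1^2)^{-1}\le C/(1+r)$, because the law of $\theta_1$ restricted to $[-\frac12,\frac12]$ has a bounded density. Polar coordinates give
\[
\E\|A_kh^\Sigma\|_{H^\sigma}^2\le C\sup_{r\le1}a(r)+C\int_1^\infty r^{2\sigma-k}a(r)\,r^{d-1}dr .
\]
The integral is at most $C\|h\|_{H^{\sigma-k/2}}^2$. So is the supremum, since $\widehat h(\xi)$ is the pairing of $h$ with $e^{-i\xi\cdot x}$ times a fixed smooth cutoff.
\end{proof}

\subsection{Stability}\label{a:stab}

\begin{lemma}\label{lem:prop}
Let $f,f'$ be random densities, bounded by $M$, supported in $B(0,\rho)$ and independent of $U$. Put $X=T_f(U)$ and $X'=T_{f'}(U)$. Suppose that $\E\|A_k(f-f')\|\le\eta_k$, where $\eta_k>0$.
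\begin{enumerate}
\item We have $\big(\E|S_f(X)-S_{f'}(X)|^{1/2}\big)^2\le C\sum_k\eta_k$.
\item Suppose also that
\begin{equation}\label{eq:haj}
\|A_kf(y)-A_kf(y')\|_\HH\le\big(q_k(y)+q_k(y')\big)\,\mu_k(y-y')
\end{equation}
for all $y,y'$ outside a null set with $m_kf(y)>0$ and $m_kf'(y')>0$. Here $\mu_k,q_k\ge0$ and $\E\|q_k\|_{L^2(B(0,\rho))}\le C$. Then
\[
|X_k-X_k'|=Y_k\big(\eta_k+\mu_k(X_{>k}-X'_{>k})\big),\qquad\text{with}\quad\E\prod_{k=1}^d(1+Y_k)^{1/d}\le C .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G=A_kf(y)$ and $G'=A_kf'(y')$, with total masses $m>0$ and $m'$ and normalizations $F,F'$. The identity $m(F-F')=G-G'+(m'-m)F'$ gives
\begin{equation}\label{eq:ratio}
|F(t)-F'(t)|\le\frac{|G(t)-G'(t)|+|m-m'|}{m}.
\end{equation}
Moreover $|m-m'|\le\|G-G'\|_\HH$, since $G=m$ and $G'=m'$ on $[\rho,\rho+1]$.

For the first claim take $y=y'=X_{>k}$ and $t=X_k$. The density of $(X_k,X_{>k})$ is bounded, so the numerator in \eqref{eq:ratio} has mean at most $C\eta_k$. The density of $X_{>k}$ is $m_kf$, so $\E[1/m]\le C$. The Cauchy--Schwarz inequality finishes the argument.

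For the second claim, condition on $f,f'$ and $U_{>k}$, and take $y=X_{>k}$ and $y'=X'_{>k}$. The variables $X_k$ and $X_k'$ are coupled through their quantiles, so the conditional mean of $|X_k-X_k'|$ equals $\int|F-F'|$. By \eqref{eq:ratio} and symmetry, this is at most $C\|G-G'\|_\HH/\max(m,m')$. Inserting $A_kf(y')$ and using \eqref{eq:haj}, we get
\[
\E[Y_k\mid f,f',U_{>k}]\le C\left(\frac{\|A_k(f-f')(y')\|_\HH}{\eta_k\,m_kf'(y')}+\frac{q_k(y)}{m_kf(y)}+\frac{q_k(y')}{m_kf'(y')}\right).
\]
The densities of $y$ and $y'$ cancel the denominators, leaving Lebesgue integrals over a ball. Thus $\E Y_k\le C$, and H\"older's inequality bounds the product.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
Let $G\in H^\sigma(\R^e;\HH)$ with $0<\sigma\le1$. There is a function $q$ with $\|q\|_2\le C\|G\|_{H^\sigma}$ such that, outside a null set,
\[
\|G(y)-G(y')\|\le(q(y)+q(y'))\,|y-y'|^\sigma .
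\]
For $\sigma=1$, take a multiple of the maximal function of $\|\nabla G\|$ \cite{hajlasz}. The vector-valued case follows by testing against a countable dense set of unit vectors. For $\sigma<1$, take $q(y)^2=C\int\|G(y)-G(z)\|^2|y-z|^{-e-2\sigma}dz$, and average the triangle inequality through $G(z)$ over the ball with diameter $[y,y']$.

By Lemma \ref{lem:avg}, the hypotheses of Lemma \ref{lem:prop} therefore hold for $f^\Sigma$ and $f'^\Sigma$ with
\[
\eta_1=C\|f-f'\|_{H^{-1/2}},\quad\mu_1(y)=|y|^\sigma;\qquad\eta_k=C\|f-f'\|_{H^{-1}},\quad\mu_k(y)=|y|\quad(k\ge2).
\]
For $k\ge2$ this uses only $\|f\|_2\le M$. The bound for $S$ follows. Downward induction on $k$ gives $|X_{>1}-X'_{>1}|\le C\eta_2\prod_{k\ge2}(1+Y_k)$. Since $\eta_2\le C$, we obtain
\[
|X-X'|\le C(\eta_1+\eta_2^\sigma)\prod_k(1+Y_k),
\]
which proves the bound for $T$.

Loeper's inequality \cite{loeper} states that $|\int\zeta(f-f')|\le\sqrt M\,\|\nabla\zeta\|_2\,W_2(f,f')$ for densities bounded by $M$. Hence $\|f-f'\|_{H^{-1}}\le CW_2(f,f')$. The Wasserstein bound follows by taking $\sigma=1/2$ and using $\|h\|_{H^{-1/2}}^2\le\|h\|_2\|h\|_{H^{-1}}$. Sharpness is proved at the end of Section \ref{a:frames}.
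\end{proof}

\subsection{Density estimation in negative Sobolev norms}\label{a:dens}
Let $N=(N_1,\dots,N_d)$ be a vector of powers of two. Divide $\Omega$ into cells with sides $1/N_j$. Let $P_N$ be the orthogonal projection of $L^2(\Omega)$ onto the functions that, on each cell, are polynomials of degree at most $\lceil\max s_j\rceil$ in each variable. It is a product of commuting one-dimensional projections, so $P_NP_{N'}=P_{\min(N,N')}$.

Let $\hat P_N=n^{-1}\sum_iK_N(\cdot,X^i)$, where $K_N$ is the kernel of $P_N$, extended by zero. Taylor's theorem and expansion in an orthonormal basis give
\begin{equation}\label{eq:bv}
\|f-P_Nf\|_2\le C\|f\|_\s\sum_jN_j^{-s_j},\qquad\E\|\hat P_N-P_Nf\|_2^2\le\frac{C\|f\|_0}{n}\prod_jN_j ,
\end{equation}
with all norms taken on $\Omega$.

\begin{lemma}\label{lem:dens}
Let $f$ be a density on $\R^d$ with $\|f|_\Omega\|_\s\le b\le C$, and put $\nu=nb$. There is an estimator $\tilde f$, supported in $\Omega$, for which $e_\tau=(\E\|\tilde f-f1_\Omega\|_{H^{-\tau}}^2)^{1/2}$ satisfies
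\[
e_{1/2}\le Cb\,\nu^{-\beta}L_n,\qquad e_1\le Cb\,\nu^{-\beta-(1/2-\beta)/d}.
\]
In the isotropic case $s\ge0$, also $e_1\le Cb\,\nu^{-(s+1)/(2s+d)}$, with an extra factor $\log n$ if $d=2$.
\end{lemma}

\begin{proof}
If $\nu<1$, take $\tilde f=0$. Assume $\nu\ge1$. For $R=1,2,4,\dots$, let $\Pi_R=P_{(R,\dots,R)}$ and $Q_R=\Pi_R-\Pi_{R/2}$, with $\Pi_{1/2}=0$. The Poincar\'e inequality and interpolation give $\|Q_R\zeta\|_2\le CR^{-\tau}\|\zeta\|_{H^\tau}$ for $0\le\tau\le1$. By duality,
\[
\|h\|_{H^{-\tau}}\le C\sum_RR^{-\tau}\|Q_Rh\|_2\qquad\text{for }h\in L^2(\Omega).
\]

Suppose $\s\ne0$. Let $\epsilon_R\in[\nu^{-1/2},1]$ be the solution of
\[
\nu\epsilon^2=\prod_j\min(R,\epsilon^{-1/s_j}).
\]
Let $N_j'(R)$ be the least power of two that is at least $\epsilon_R^{-1/s_j}$, and let $N_j(R)=\min(R,N'_j(R))$. Set $\tilde f=\sum_RQ_R\hat P_{N(R)}$, which has finitely many nonzero terms. Since $Q_RP_{N(R)}=Q_RP_{N'(R)}$, the bounds \eqref{eq:bv} give $\E\|Q_R(\tilde f-f)\|_2^2\le Cb^2\epsilon_R^2$. Hence
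\begin{equation}\label{eq:sum}
e_\tau\le Cb\sum_RR^{-\tau}\epsilon_R .
\end{equation}
For $\s=0$, take $\tilde f=\hat P_N$ with all $N_j$ equal and of order $\nu^{1/d}$. Then \eqref{eq:sum} holds with $\epsilon_R=\min(R^{d/2}\nu^{-1/2},1)$.

As a function of real $R\ge1$, $\epsilon_R$ is continuous, nondecreasing and piecewise a power. For $\s\neq0$ its breakpoints are
\begin{equation}\label{eq:Ri}
R_i=\nu^{1/(2s_i+\sum_j\min(1,s_i/s_j))},\qquad\text{where}\quad\epsilon_{R_i}=R_i^{-s_i}.
\end{equation}
On the piece where exactly $i$ of the breakpoints exceed $R$, the exponent is $i/(2+\sum_{j>i}1/s_{(j)})$. This equals $d/2$ on the first piece and $0$ on the last. Thus $R^{-1/2}\epsilon_R$ is largest at a breakpoint, and its maximum is $\nu^{-\beta}$. The same is true for $\s=0$. The dyadic sum over each piece is geometric unless the exponent equals $1/2$. In that case $L_n=\log n$ and the piece has $O(\log n)$ terms. This bounds $e_{1/2}$.

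For $e_1$, take the geometric mean of $\epsilon_R\le R^{d/2}\nu^{-1/2}$ and $\epsilon_R\le R^{1/2}\nu^{-\beta}$, with weights $1/d$ and $1-1/d$. The resulting power of $R$ is less than one, so \eqref{eq:sum} gives the stated bound. In the isotropic case, sum $\epsilon_R=\min(R^{d/2}\nu^{-1/2},\nu^{-s/(2s+d)})$ directly.
\end{proof}

A preliminary estimate is turned into a member of the class by the following \emph{projection step}. Let $\mathcal N$ be the sum of the seminorms of interest, each divided by its rate. Choose $\hat f$ from a countable dense subset of the class so as to minimize the $\mathcal N$-distance to the preliminary estimate up to an additive error of $1$. By the triangle inequality, $\hat f$ attains all the rates simultaneously.

\subsection{Upper bounds on the cube}\label{a:cube}

\begin{proof}[Upper bounds in Theorem \ref{thm:random}]
Apply the projection step to the estimator of Lemma \ref{lem:dens}, with the norms $H^{-1/2}$ and $H^{-1}$. Then apply Theorem \ref{thm:stab} conditionally on the sample, followed by Jensen's inequality. The risk for $S$ is $O(n^{-\beta}L_n)$. The risk for $T$ has an additional term, the $\sigma$th power of the $H^{-1}$ rate.

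Let $s_0=\min(s_{(1)},1/2)$. The extension of $f$ by zero satisfies $\|f(\cdot+v)-f\|_2\le C|v|^{s_0}$. So if $s_0>0$, we may use any $\sigma\in[1/2,s_0+1/2)$.
\begin{itemize}
\item If $s_{(1)}\ge1/2$, take $\sigma$ close to $1$, so that $\sigma(\beta+(1/2-\beta)/d)>\beta$.
\item In the isotropic case with $0<s<1/2$, take $\sigma$ close to $s+1/2$, so that $\sigma(s+1)>s+1/2$.
\item If $\s=0$, take $\sigma=1/2$. The additional term is $O(n^{-1/(2d)})$, times $\sqrt{\log n}$ if $d=2$.
\end{itemize}
In each case the stated bound follows.
\end{proof}

\begin{proof}[Upper bounds in Theorem \ref{thm:order}]
Estimate $A_k^-f(t,y)$ by
\[
\frac1n\sum_i1\{X_k^i\le t\}\,K_N(y,X^i_{>k}),
\]
where $K_N$ is the projection kernel in the variables $x_{>k}$ and $N_j\asymp n^{\alpha_k/s_j}$. For each $t$, the function $A_k^-f(t,\cdot)$ inherits the smoothness of $f$. As in \eqref{eq:bv}, the squared bias and the variance are both $O(n^{-2\alpha_k})$. The projection step gives $\hat f$ in the class with $\E\|A_k(\hat f-f)\|^2\le\eta_k^2$ for all $k$, where $\eta_k=Cn^{-\alpha_k}$.

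Define $r_k=\eta_k+\sum_{j>k}r_j^{\bar s_j}$ for $k=d,\dots,1$. By induction,
\[
r_k\le C\max_{l\ge k}n^{-\alpha_l\bar s_{k+1}\cdots\bar s_l}\le Cn^{-\alpha_*}.
\]
Lemma \ref{lem:prop} applies with $f'=\hat f$, $q_k=C$ and $\mu_k(y)=\sum_{j>k}|y_j|^{\bar s_j}$. It gives the bound for $S$, and by induction $|X_k-X_k'|\le r_k\prod_{j\ge k}(1+Y_j)$. This settles the case $p\le1/d$.

Now let $\kappa>0$. All marginal densities lie in $[\kappa,M]$, so \eqref{eq:ratio} gives $\E\|\hat F_k-F_k\|_{L^2(\Omega)}^2\le C\eta_k^2$. This is the bound for $S$. Also $\partial_tF_k\ge\kappa/M$ on $[0,1]$ and $F_k(X_k|X_{>k})=U_k=\hat F_k(X_k'|X'_{>k})$. Hence
\[
\frac\kappa M|X_k-X_k'|\le|\hat F_k-F_k|(X_k'|X'_{>k})+C\sum_{j>k}|X_j-X_j'|^{\bar s_j}.
\]
Given the sample, $X'$ has density $\hat f\le M$. Induction and Jensen's inequality yield $\E|X_k-X_k'|^2\le Cr_k^2$.
\end{proof}

\subsection{Upper bounds under a Gaussian envelope}\label{a:gauss}
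For $v\in\mathbb Z^d$, write $h_v=h1_{v+\Omega}$ and $w_v=e^{C_1(1+|v|)}\gamma(v)^{-1/2}$, where $C_1$ is a large constant. Define
\[
[h]_\tau=\sum_vw_v\|h_v\|_{H^{-\tau}} .
\]
On $v+\Omega$, every $f\in\mathcal G$ satisfies $\|f\|_\s\le b_v:=Ce^{C|v|}\gamma(v)$. Moreover $\sum_vw_vb_v^{1-e}<\infty$ for each $e<1/2$. Apply Lemma \ref{lem:dens} on each cube, then Minkowski's inequality and the projection step. We obtain $\hat f$ in the class with
\begin{equation}\label{eq:gdens}
\big(\E[\hat f-f]_{1/2}^2\big)^{1/2}\le Cn^{-\beta}L_n .
\end{equation}
In the setting of Theorem \ref{thm:two} we have $(s+1)/(2s+d)<1/2$, and we may also require
\begin{equation}\label{eq:gdens2}
\big(\E[\hat f-f]_1^2\big)^{1/2}\le Cn^{-(s+1)/(2s+d)}.
\end{equation}

\begin{proof}[Upper bound in Theorem \ref{thm:gauss}]
Fix $f=\phi\gamma$ and $f'=\phi'\gamma$ in $\mathcal G$, let $h=f-f'$, and work in the rotated coordinates. Put
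\[
\Lambda_k=\log\frac{F_k}{1-F_k}=\log\frac{A_k^-f}{A_k^+f},
\]
and define $\Lambda_k'$ likewise. The ratios $A_k^\pm f/A_k^\pm\gamma$ are averages of $\phi(\cdot,y)$ against probability measures that do not depend on $y$. They therefore lie in $[\kappa,M]$ and are Lipschitz in $y$. It follows that $\Lambda_k$ is Lipschitz in $y$, and that
\[
\partial_t\Lambda_k\ge\frac\kappa M\,\frac{\gamma_1(t)}{\Phi(t)(1-\Phi(t))}\ge c,\qquad
|\Lambda_k-\Lambda_k'|\le C\sum_\pm\frac{|A_k^\pm h^\Sigma|}{A_k^\pm\gamma}.
\]

Let $u=h_v^\Sigma$, which is supported in $B(z,\rho)$ with $z=\Sigma v$. Then
\[
\Big\|\frac{A_k^-u}{A_k^-\gamma}\Big\|_{L^2(\gamma)}^2=\iint|A_k^-u(t,y)|^2\,\frac{\gamma_1(t)}{\Phi(t)^2\gamma_{d-k}(y)}\,dt\,dy .
\]
The function $A_k^-u$ vanishes unless $|y-z_{>k}|\le\rho$ and $t\ge t_0:=z_k-\rho$. It is constant in $t$ for $t\ge z_k+\rho$. On $[t_0,\infty)$, both the supremum and the integral of $\gamma_1/\Phi^2$ are at most $C(1+|t_0|)^2/\gamma_1(t_0)$. The last display is thus at most $Cw_v^2\|A_k(u(\cdot+z))\|^2$.

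Since $u(\cdot+z)=(h_v(\cdot+v))^\Sigma$, Lemma \ref{lem:avg} applies. The operator $A_k^+$ is handled by reflecting $x_k$. Summing over $v$ gives
\begin{equation}\label{eq:logit}
\big(\E\|\Lambda_k-\Lambda_k'\|_{L^2(\gamma)}^2\big)^{1/2}\le C[h]_{k/2}.
\end{equation}

Both $F_k$ and $\Phi^{-1}(F_k)$ are Lipschitz functions of $\Lambda_k$, and $f\le M\gamma$. So \eqref{eq:logit} bounds the error in $S$. For $T$, let $X,X'$ be generated from $f,f'$ with the same $U$. Then $\Lambda_k(X)=\Lambda_k'(X')$, whence
\[
c|X_k-X_k'|\le|\Lambda_k-\Lambda_k'|(X')+C|X_{>k}-X'_{>k}|.
\]
Since $f'\le M\gamma$, downward induction gives
\begin{equation}\label{eq:gT}
(\E|X_k-X_k'|^2)^{1/2}\le C[h]_{k/2}\le C[h]_{1/2}.
\end{equation}
Take $f'=\hat f$ and use \eqref{eq:gdens}.
\end{proof}

\begin{proof}[Factorization and upper bound in Theorem \ref{thm:two}]
We use three published results.
\begin{enumerate}
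\item If $\nu$ is a density with $\lambda I\preceq-\nabla^2\log\nu\preceq\lambda^{-1}I$, the Brenier map from $\gamma_2$ to $\nu$ satisfies $\lambda^{1/2}I\preceq\nabla^2\varphi\preceq\lambda^{-1/2}I$ \cite{caff}.
\item Under these bounds, the Brenier map $\nabla\varphi'$ from $\gamma_2$ to any $\nu'$ with finite second moment satisfies $\|\nabla\varphi-\nabla\varphi'\|_{L^2(\gamma_2)}\le CW_2(\nu,\nu')$ \cite{manole,bm}.
\item $W_2(\nu,\nu')\le2\sup\{\int\zeta\,(\nu-\nu'):\|\nabla\zeta\|_{L^2(\nu)}\le1\}$ \cite{peyre}.
\end{enumerate}
The first applies to every conditional density $f^\Sigma(\cdot|x_{>2})$.

Factor $B_f$ as $z\mapsto(x_1,z_2,x_{>2})\mapsto x$, where $x_1=\partial_1\varphi(z_1,z_2)$. The first map is an increasing upper triangular bijection. The second changes only the second coordinate. It is strictly increasing in that coordinate, because $\nabla\varphi$ is strictly monotone: if $\Delta x_1=0$ and $\Delta z_2\neq0$, then $\Delta x_2\Delta z_2>0$. It therefore becomes upper triangular after conjugation by the transposition $\pi$ of the first two coordinates. Hence $(B_f^\Sigma)^{-1}=V^2\circ\pi\circ V^1\circ\pi\Sigma$, as claimed.

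Write $\|\psi\|_*=\sup\{\int\psi\zeta\gamma_2:\|\zeta\|_{H^1(\gamma_2)}\le1\}$. Suppose that $\nu\propto\psi\gamma_2$ and $\nu'\propto\psi'\gamma_2$, with $\kappa\le\psi,\psi'\le M$. Then
\[
\int\zeta\,(\nu-\nu')=\frac{\int(\zeta-\int\zeta\nu')(\psi-\psi')\gamma_2}{\int\psi\gamma_2}.
\]
The third result and the Gaussian Poincar\'e inequality now give $W_2(\nu,\nu')\le C\|\psi-\psi'\|_*$.

Keep the notation of the previous proof, with $X=B_f(Z)$ and $X'=B_{f'}(Z)$ for $Z\sim\gamma$. By the second result, given $\Sigma$ and $Z_{>2}$, the root mean square error in the first two coordinates is at most
\[
C|X_{>2}-X'_{>2}|+C\|(\phi-\phi')(\cdot,X'_{>2})\|_* .
\]
By \eqref{eq:gT}, the first term has root mean square at most $C[h]_1$. For the second term, let $u=h_v^\Sigma$. Multiplying $\zeta$ by a cutoff adapted to the support of $u$ gives
\[
\int\|(u/\gamma)(\cdot,y)\|_*^2\,\gamma_{d-2}(y)\,dy\le Cw_v^2\int\|u(\cdot,y)\|_{H^{-1}(\R^2)}^2dy=Cw_v^2\int\frac{|\widehat u(\xi)|^2}{1+\xi_1^2+\xi_2^2}\,d\xi .
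\]
For $\theta$ uniform on the unit sphere of $\R^d$, the pair $(\theta_1,\theta_2)$ has a bounded density near the origin. Hence
\[
\E\big(1+r^2\theta_1^2+r^2\theta_2^2\big)^{-1}\le C\frac{\log(e+r)}{1+r^2}.
\]
Splitting at $|\xi|=n$, we see that the mean over $\Sigma$ of the last integral is at most $C\log n\,(\|h_v\|_{H^{-1}}^2+n^{-2}b_v^2)$. After summing over $v$,
\[
(\E|X-X'|^2)^{1/2}\le C\sqrt{\log n}\,([h]_1+n^{-1}).
\]
Take $f'=\hat f$ and $\hat B=B_{\hat f}^\Sigma$, and use \eqref{eq:gdens2}.
\end{proof}

\subsection{Lower bounds}\label{a:lower}
Both constructions below are families $f_\omega$ indexed by signs $\omega_I$, one for each cell $I$ of a grid. They have an amplitude $\epsilon$ and share two properties.
\begin{itemize}
\item At each point $x$, the value $f_\omega(x)$ depends on at most one sign.
\item Flipping a sign costs at most $C\epsilon^2|I|$ in Kullback--Leibler divergence, and $n\epsilon^2|I|\le a^2$ for a small constant $a$.
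\end{itemize}
Draw $\omega$ uniformly, draw the sample from $f_\omega$, and apply the frame rule. Then draw $\omega'$ independently from the posterior. Given the sample and $\Sigma$, the vectors $\omega$ and $\omega'$ are i.i.d.\ with independent coordinates. Let $\mathcal D=\{I:\omega_I\ne\omega_I'\}$. We use three facts.
\begin{enumerate}
\item[(P1)] If a quantity determined by $\omega$, $\Sigma$ and an independent variable changes by at least $2r$ with probability $c$ when $\omega$ is replaced by $\omega'$, then every estimator of it errs by at least $r$ with probability at least $c/2$. This follows from exchangeability and the triangle inequality.
\item[(P2)] $\Prob(I\in\mathcal D)\ge1/4$. Indeed, if $\pi_I$ is the posterior probability that $\omega_I=1$, then $\Prob(I\in\mathcal D)=\E[2\pi_I(1-\pi_I)]\ge\E\min(\pi_I,1-\pi_I)$. The last quantity is the Bayes error for $\omega_I$, which is at least $(1-Ca)/2$ by Pinsker's inequality.
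\item[(P3)] Given the sample, $\Sigma$, $\mathcal D$ and the signs outside $\mathcal D$, the signs $(\omega_I)_{I\in\mathcal D}$ are i.i.d.\ uniform. This holds because each pair $(\omega_I,\omega_I')$ is exchangeable.
\end{enumerate}

\subsubsection{Arbitrary frames}\label{a:frames}
Let $f_0=1_\Omega$ for the class $\mathcal F$, and $f_0=\gamma$ for the class $\mathcal G$. Fix a nonzero smooth function $\psi$ with compact support in the interior of $\Omega$. Take it radial about the center of $\Omega$, with $|\psi|\le1$ and $\int\psi=0$. Divide $\Omega$ into cells with sides $1/N_j$, where all $N_j\ge N_0$ for a large constant $N_0$. Let $\psi_I$ be $\psi$ rescaled to the cell $I$, and put
\[
f_\omega=f_0+\epsilon\sum_I\omega_I\psi_I .
\]
Assume that $\epsilon N_j^{s_j}\le Ca$ for all $j$ and that $n\epsilon^2|I|\le a^2$. For small $a$, each $f_\omega$ then lies in the class and between $f_0/2$ and $2f_0$.

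Let $\theta=\Sigma^{-1}e_1$. Suppose that every line in direction $\theta$ meets the interiors of at most $\ell$ cells, and put $r=\epsilon/\sqrt\ell$.

Let $K=[\frac14,\frac34]^d$ and $K'=[\frac18,\frac78]^d$. Write $G^\pm_{k,\omega}(x)$ for $A_k^\pm f_\omega^\Sigma$ evaluated at $((\Sigma x)_k,(\Sigma x)_{>k})$. The $k$th component of $S_{f_\omega}^\Sigma$ is then
\[
S_{k,\omega}=\frac{G^-_{k,\omega}}{G^-_{k,\omega}+G^+_{k,\omega}}.
\]
The subscript $0$ refers to $f_0$. The following bounds hold on $K'$, uniformly in $\Sigma$. All the $G^\pm_{k,\omega}$ and $G^\pm_{k,0}$ lie in $[c,C]$. The $G_{k,0}^\pm$ are Lipschitz. The function $S_{k,0}$ increases at rate at least $c$ in the $k$th rotated coordinate. Only the Lipschitz bound for the cube needs comment. By the Brunn--Minkowski inequality, $(G_{k,0}^\pm)^{1/k}$ is concave on the interior of $\Omega$, and it is bounded. It is therefore Lipschitz on $K'$.

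\paragraph{Separation of the maps $S$.}
Let $b_I^\pm(x)$ be the integral of $\psi_I$ over the half-line from $x$ in direction $\pm\theta$, and let $b_I=b_I^-+b_I^+$. We have
\[
\int_{\theta^\perp}|b_I|=\sup\Big\{\int\psi_I\zeta:\ |\zeta|\le1,\ \zeta\text{ constant along }\theta\Big\}=c_0|I|.
\]
The last equality follows from an affine change of variables, and $c_0$ does not depend on the direction because $\psi$ is radial. Also $c_0>0$, since otherwise $\widehat\psi$ would vanish on every hyperplane through the origin.

Let $Z$ be uniform on $K$ and independent of everything else, and put
\[
V=\sum_{I\in\mathcal D,\ Z\notin I}|b_I(Z)|\le\sqrt d .
\]
A line that meets $[\frac38,\frac58]^d$ has length at least $1/4$ in $K$. So for cells inside that smaller cube, $\E[|b_I(Z)|\mid\Sigma,\mathcal D]\ge c|I|$. The cell containing $Z$ contributes at most $\sqrt d/N_0$. By (P2), $\E V\ge c$ once $N_0$ is large. Hence $V\ge c$ with probability at least $c$.

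Let $\bar G^\pm=(G_{1,\omega}^\pm+G_{1,\omega'}^\pm)/2$, which involves only the signs outside $\mathcal D$. Direct expansion gives
\[
S_{1,\omega}-S_{1,\omega'}=\frac{2\epsilon\sum_{I\in\mathcal D}\omega_I\,(b_I^-\bar G^+-b_I^+\bar G^-)}{(G^-_{1,\omega}+G^+_{1,\omega})(G^-_{1,\omega'}+G^+_{1,\omega'})}.
\]
If $Z\notin I$, then one of $b_I^\pm(Z)$ vanishes, so the coefficient of $\omega_I$ at $Z$ has modulus at least $c|b_I(Z)|$. The coefficient vector thus has Euclidean norm at least $cV/\sqrt\ell$. By the Paley--Zygmund inequality, a sum with uniform random signs is at least half that norm in modulus with probability at least $3/16$. By (P3),
\begin{equation}\label{eq:sep}
\Prob\big(|S_{1,\omega}(Z)-S_{1,\omega'}(Z)|\ge cr\big)\ge c .
\end{equation}
Since $f_\omega\ge c$ on $K$, (P1) shows that the risk for $S$ is at least $cr$.

\paragraph{Separation of the maps $T$.}
Let $X=T_{f_\omega}^\Sigma(U)$ and $X'=T_{f_{\omega'}}^\Sigma(U)$. Given everything except $U$, the point $X$ has density $f_\omega$. Also $S_{k,\omega}(X)=U_k=S_{k,\omega'}(X')$. So \eqref{eq:sep} shows that, with probability at least $c$,
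\begin{equation}\label{eq:sepT}
X\in K\qquad\text{and}\qquad|S_{1,\omega'}(X')-S_{1,\omega'}(X)|\ge cr .
\end{equation}
We deduce that $|X-X'|\ge cr$ with probability at least $c$. By (P1), the risk for $T$ is then at least $cr$. We may assume that $X'\in B(X,1/8)\subset K'$.

If $\min_js_j\ge1$, then $f_\omega-f_0$ is uniformly Lipschitz on $\R^d$ and supported in $\Omega$. Hence $S_{1,\omega'}$ is Lipschitz on $K'$, and the claim follows.

Now suppose that all $N_j=R$, that $\ell=dR$, and that $\epsilon\log R$ is sufficiently small. With probability tending to one as $R\to\infty$, the following bounds hold simultaneously for all frames and all $x\in\Omega$:
\begin{equation}\label{eq:good}
|G_{k,\omega}^\pm-G_{k,0}^\pm|\le\delta:=\frac{C\epsilon\sqrt{\log R}}R\quad(k\ge2),\qquad|\nabla(G_{1,\omega}^\pm-G_{1,0}^\pm)|\le C\epsilon\sqrt{R\log R}.
\end{equation}
Indeed, the first quantity is a sum of $O(R^k)$ terms of size $O(\epsilon R^{-k})$ with random signs. The second is such a sum of $O(R)$ terms of size $O(\epsilon)$. Both are $C\epsilon R^2$-Lipschitz in $(\Sigma,x)$. Hoeffding's inequality and a union bound over a net of polynomial size prove \eqref{eq:good}. The same bounds hold for $\omega'$, which is also uniform.

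On this event, $|S_{k,0}(X)-S_{k,0}(X')|\le C\delta$ for $k\ge2$. In rotated coordinates, downward induction on $k$ with the properties of $S_{k,0}$ gives $|X_{>1}-X'_{>1}|\le C\delta$. The function $S_{1,\omega'}$ is $C$-Lipschitz in the first coordinate and $C(1+\epsilon\sqrt{R\log R})$-Lipschitz in the others. So \eqref{eq:sepT} implies
\[
cr\le C|X-X'|+C\epsilon\sqrt{R\log R}\;\delta\le C|X-X'|+C(\epsilon\log R)\,r,
\]
which proves the claim.

\paragraph{Choice of parameters.}
For an arbitrary frame rule and $\s\neq0$, let $i$ attain the minimum defining $\beta$, and let $R_i$ be as in \eqref{eq:Ri} with $\nu=n$. Take
\[
\epsilon=aR_i^{-s_i},\qquad N_j=\big\lceil R_i^{\min(1,s_i/s_j)}\big\rceil,\qquad\ell=\sum_jN_j .
\]
Then $r\asymp n^{-\beta}$ and $\epsilon\log R_i\to0$. For $\s=0$, take $N_j=R=\lceil n^{1/d}\rceil$, with $\epsilon=a$ for $S$ and $\epsilon=a/\log R$ for $T$. This proves the lower bounds on $\M_p(*)$ in Theorems \ref{thm:random} and \ref{thm:gauss}.

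For the identity frame, take $\ell=N_1=N_0$, $\epsilon=an^{-\alpha_1}$, and $N_j=\lceil n^{\alpha_1/s_j}\rceil$ for $j\ge2$. Then $r\asymp n^{-\alpha_1}$. This proves the lower bound for $S$ in Theorem \ref{thm:order} and the bounds on $\M_2(\id)$ in Theorem \ref{thm:gauss}. For $\s=0$, the choice $\epsilon=a$ and $N_j=n$ for $j\ge2$ proves Proposition \ref{prop:slow} for $S$. All the bounds for $S$ persist for the Gaussian source, because $\Phi$ is Lipschitz.

In the setting of Theorem \ref{thm:two}, $\|f_\omega-\gamma\|_{C^2}\le Ca$. Both choices of parameters therefore give $f_\omega\in\mathcal G_\lambda$. Use the first, for which $N_j=R\asymp n^{1/(2s+d)}$. Testing against the Lipschitz function $cR^{-1}\sum_I(\omega_I-\omega_I')\psi_I$ and using (P2), we get
\[
\E W_1(f_\omega,f_{\omega'})\ge c\epsilon/R\asymp n^{-(s+1)/(2s+d)}.
\]
If $B\#\gamma=f_\omega$, then $\|\hat B-B\|_{L^2(\gamma)}\ge W_1(\hat B\#\gamma,f_\omega)$. Exchangeability and the triangle inequality complete the proof of Theorem \ref{thm:two}.

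Finally, take $\s=0$, $\epsilon=a/\log R$ and the Haar rule. Then $\Sigma$ is independent of $(\omega,\omega')$. So for each of the two maps, some fixed pair $f_\omega,f_{\omega'}$ makes the left-hand side in Theorem \ref{thm:stab} at least $cR^{-1/2}/\log R$. The two densities give equal mass to each cell, so $W_2(f_\omega,f_{\omega'})\le\sqrt d/R$. The exponent $1/2$ is therefore sharp.\qed

\subsubsection{Compounding errors in a fixed ordering}
It remains to prove the lower bounds for $T$ in Theorem \ref{thm:order} and Proposition \ref{prop:slow}. Let $k$ attain the minimum defining $\alpha_*$. Either $k=1$ or $s_k<1$, since otherwise $k-1$ would give a smaller value. List the set $\{1\}\cup\{2\le j\le k:s_j<1\}$ as $k=j_0>j_1>\dots>j_q=1$. Put
\[
\epsilon=\epsilon_0=an^{-\alpha_k},\qquad\epsilon_l=a\,\epsilon_{l-1}^{\,s_{j_{l-1}}}\quad(1\le l\le q),
\]
so that $\epsilon_q\asymp n^{-\alpha_*}$.

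Let $\chi\in C_c^\infty(0,1)$ equal $1$ on $[\frac14,\frac34]$. Let $W$ be smooth and $1$-periodic, equal to $1$ on $[\frac18,\frac38]$ and to $-1$ on $[\frac58,\frac78]$. Divide the range of $x_{>k}$ into cells $I$ with sides $1/\lceil n^{\alpha_k/s_j}\rceil$. Let $\chi_I$ be the tensor power of $\chi$ rescaled to $I$. If $k=d$, there is one cell and $\chi_I=1$. Define $f_\omega$ through its conditional distribution functions:
\begin{align*}
F_k&=x_k+\epsilon_0\,\chi(x_k)\sum_I\omega_I\chi_I(x_{>k}),\\
F_{j_l}&=x_{j_l}+\epsilon_l\,\chi(x_{j_l})\,W\!\Big(\frac{x_{j_{l-1}}}{4\epsilon_{l-1}}\Big)\qquad(1\le l\le q),
\end{align*}
and $F_j=x_j$ for all other $j$. Each factor of $f_\omega=\prod_j\partial_jF_j$ is within $Ca$ of $1$ in the norm $\|\cdot\|_\s$. So for small $a$ we have $f_\omega\in\mathcal F(\s,M,\kappa)$. Only the $k$th factor depends on $\omega$, and the two properties listed at the start of Section \ref{a:lower} hold.

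Consider the event that
\begin{itemize}
\item $\chi_I(U_{>k})=1$ for some $I\in\mathcal D$;
\item $U_{j_l}\in[\frac13,\frac23]$ for all $l\le q$;
\item $U_{j_l}/(4\epsilon_l)\bmod1\in[\frac38,\frac58]$ for all $l<q$.
\end{itemize}
By (P2) it has probability at least $c$. On this event, $X=T_{f_\omega}(U)$ satisfies $X_{>k}=U_{>k}$ and $X_k=U_k-\omega_I\epsilon_0$. If $X_{j_l}=U_{j_l}-\omega_I\epsilon_l$ with $l<q$, then $W(X_{j_l}/(4\epsilon_l))=\omega_I$, and hence $X_{j_{l+1}}=U_{j_{l+1}}-\omega_I\epsilon_{l+1}$. By induction, $X_1=U_1-\omega_I\epsilon_q$.

The same computation applies to $\omega'$, and $\omega_I'=-\omega_I$. The first coordinates of the two generators therefore differ by $2\epsilon_q$, and (P1) gives $\M_p^T(\id)\gtrsim n^{-\alpha_*}$. For $\s=0$, use $k=1$, $\epsilon_0=a$ and cells of volume at most $1/n$.\qed

\subsection{Dimension ordering}\label{a:order}

\begin{proof}[Proof of Corollary \ref{cor:order}]
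The first claim is read off from $\alpha_1$, because $\alpha_*=\alpha_1$ when $\min_js_j\ge1$.

For the second claim, put $u_j=1/s_j$ and write
\[
\frac1{\alpha_*}=\max_kD_k,\qquad D_k=\Big(2+\sum_{j>k}u_j\Big)\prod_{j=2}^k\max(1,u_j).
\]
This expression does not involve $u_1$ and is nondecreasing in each of the other $u_j$. It is therefore optimal to put the largest value in position $1$.

Now let $2\le k<d$, and suppose that positions $k$ and $k+1$ hold the values $u\le u'$ in some order. Exchanging them affects only $D_k$. Put $P=2+\sum_{j>k+1}u_j$ and omit the common factor $\prod_{j=2}^{k-1}\max(1,u_j)$. Then $D_{k-1}=P+u+u'$, and
\[
D_k=\begin{cases}(P+u')\max(1,u)&\text{if $u'$ is in position $k+1$,}\\(P+u)\max(1,u')&\text{if $u'$ is in position $k$.}\end{cases}
\]
If $u\le1$, the first value is at most $D_{k-1}$. If $u>1$, it is at most the second value. So moving $u'$ to position $k+1$ never increases the maximum. Sorting by adjacent exchanges proves both assertions.

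For the third claim, note that for every $i$,
\[
\frac{2s_i+\sum_j\min(1,s_i/s_j)}{s_i+1/2}=2+\frac{\sum_j\min(1,s_i/s_j)-1}{s_i+1/2}\le2+\frac{s_i}{s_i+1/2}\sum_{j\ge2}\frac1{s_j}<\frac1{\alpha_1}.
\]
Hence $\beta>\alpha_1$. Finally, $\alpha_1\ge\alpha_*$ by definition.
\end{proof}

\end{document}
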